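\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\D}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Approximating the closest nonnegative polynomial]{Approximating the
closest nonnegative polynomial of fixed degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $L^2$-distance from a polynomial of fixed degree to the cone of
nonnegative polynomials and to the sum-of-squares cone. We show that a
polynomial which is negative only on a set of small Gaussian measure is close,
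relative to its norm, to a nonnegative polynomial of no larger degree,
uniformly in the number of variables. This answers a question of Potechin and
Yang. For fixed degree and fixed $\epsilon$, we give a deterministic
polynomial-time algorithm which computes a nonnegative form whose distance to a
given form $p$ is optimal up to $\epsilon\|p\|$. We also show that a randomized
algorithm can estimate both distances, up to $\epsilon\|p\|$, from a number of
evaluations of $p$ that is independent of the number of variables. For sums of
squares this number is polynomial in $1/\epsilon$. For nonnegative forms our
bound is triply exponential in $1/\epsilon^2$.
\end{abstract}

\maketitle

\section{Introduction}

Let $p$ be a form of degree $2d$ in $n$ variables. G\"artner, Magron, and
Vallentin~\cite{GMV} proved that weak membership in the sum-of-squares cone,
and approximate projection onto its normalized section, take polynomial time.
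Sums of squares usually serve as a substitute for nonnegative forms, and so
their work leads to the question:

\smallskip
\textit{How far is $p$ from a nonnegative form of the same degree, and can one
find a nearly closest one?}
\smallskip

We show that in the $L^2$-norm, for fixed degree and accuracy, this question
reduces to one in a bounded number of variables.

Let $\Sigma_{n,2d}\subseteq\Pc_{n,2d}$ be the cones of sums of squares and of
nonnegative forms, in the space of forms of dimension
$N(n,2d)=\binom{n+2d-1}{2d}$. We write
\[
(p,q)=\int_{S^{n-1}}pq\,\D\sigma,\qquad \|p\|=(p,p)^{1/2},\qquad
\omega=x_1^2+\dots+x_n^2,
\]
where $\sigma$ is the uniform probability measure, and $\dist$ refers to this
norm. For functions on $\R^n$ we use the standard Gaussian measure $\gamma$,
with expectation $\E$, inner product $\langle f,g\rangle=\E[fg]$, and norm
$\|f\|_\gamma$. We put $f_-=\max(-f,0)$, and $\exp_j$ is the $j$-fold iterated
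exponential.

The degree is fixed throughout. The positive constants $C$, $c$, and those in
$O(\cdot)$, depend only on the degrees involved and may change from line to
line. They never depend on $n$.

\medskip

We begin with a structural result.

\begin{theorem}\label{th:removal}
Let $f$ be a polynomial of degree at most $D$ on $\R^n$ with
$\|f\|_\gamma\le1$, and let $0<\epsilon<1/2$. Suppose that
\[
\E f_-\le 1/\exp_3(C/\epsilon^2).
\]
Then there are $m\le\exp_2(C/\epsilon^2)$ polynomials $y_1,\dots,y_m$, and a
polynomial $H$ which is nonnegative on all of $\R^m$, such that
\[
\deg H(y_1,\dots,y_m)\le D\quad\text{and}\quad
\|f-H(y_1,\dots,y_m)\|_\gamma\le\epsilon .
\]
\end{theorem}

Note that $(\E f_-)^2\le\gamma\{f<0\}$. So if $f$ has distance more than
$\epsilon$ from all nonnegative polynomials of degree at most $D$, then the
measure of $\{f<0\}$ is bounded below in terms of $D$ and $\epsilon$. The
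theorem also has content for $f\ge0$: after a small perturbation, the
nonnegativity of $f$ follows from one inequality in boundedly many variables.
This leads to an approximation scheme.

\begin{theorem}\label{th:scheme}
Fix $d$. There is a deterministic algorithm which, given a rational form $p$ of
degree $2d$ and a rational $\epsilon\in(0,1/2)$, computes a rational form
$q\in\Pc_{n,2d}$ with
\[
\|p-q\|\le\dist(p,\Pc_{n,2d})+\epsilon\|p\|.
\]
Its running time in the Turing model is at most a function of $\epsilon$ times
a fixed polynomial in the bit size of the input.
\end{theorem}

Here $p$ is given by its full coefficient vector. Two remarks, both for
$d\ge2$, put the theorem in context.

First, the running time cannot be polynomial in $1/\epsilon$ unless
$\mathrm P=\mathrm{NP}$. For a graph on $n$ vertices with edge set $E$ and an
integer $1\le a<n$, consider
\[
p=\omega^{d-2}\Big(\sum_i x_i^4+2\sum_{ij\in E}x_i^2x_j^2-\omega^2/a\Big),
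\]
which has $\|p\|\le1$. By~\cite{MS}, $p$ is nonnegative if the stability number
is at most $a$, and otherwise its minimum on the sphere is at most $-n^{-2}$.
In the second case $\dist(p,\Pc_{n,2d})\ge n^{-2}N(n,2d)^{-1/2}$, because
$\max_{S^{n-1}}|q|\le N(n,2d)^{1/2}\|q\|$ for all forms $q$ of degree $2d$.

Second, projecting onto $\Sigma_{n,2d}$ does not give such a scheme. Take a
nonnegative form $p(x_1,\dots,x_4)$ which is not a sum of squares. Integrating
out $x_5,\dots,x_n$ against $\gamma$ is a contraction which fixes $p$ and
preserves sums of squares. Since the two norms are proportional on forms,
$\dist(p,\Sigma_{n,2d})/\|p\|$ stays bounded away from zero as $n\to\infty$.

\medskip

Our third result says that both distances can be read off from a random
restriction. For an $n\times k$ matrix $G$ with independent standard Gaussian
entries, define the form
\[
p_G(u)=p(Gu/\sqrt n),\qquad u\in\R^k.
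\]

\begin{theorem}\label{th:sections}
Let $p$ be a form of degree $2d$, let $3\le k\le n$, and let $0<\epsilon<1/2$.
\begin{enumerate}
\item We have
$\E\,|\dist(p_G,\Sigma_{k,2d})-\dist(p,\Sigma_{n,2d})|
\le Ck^{-1/4}\sqrt{\log k}\,\|p\|$.
\item If $k\ge\exp_3(C/\epsilon^2)$, then
$\E\,|\dist(p_G,\Pc_{k,2d})-\dist(p,\Pc_{n,2d})|\le\epsilon\|p\|$.
\end{enumerate}
\end{theorem}

One can interpolate $p_G$ from $N(k,2d)$ values of $p$. Hence
$O(\epsilon^{-8d}\log^{4d}(1/\epsilon))$ nonadaptive evaluations, followed by a
semidefinite program of size polynomial in $1/\epsilon$, determine
$\dist(p,\Sigma_{n,2d})$ up to $\epsilon\|p\|$ with probability at least
$9/10$. If the required $k$ exceeds $n$, one interpolates $p$ itself.

\subsection{Structure of the paper}

Section~\ref{sec:fine} collects standard facts about Gaussian polynomials.
Section~\ref{sec:prep} develops our tools: a decomposition into polynomials
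which behave like independent Gaussian variables, a way to repair a polynomial
which is almost nonnegative on a large ball, and a degree bound for equivariant
functions of $G$. The three theorems are proved in
Sections~\ref{sec:removal}, \ref{sec:scheme}, and~\ref{sec:sections}.

\subsection{Related work}

The algorithms in~\cite{GMV} use the coefficient norm, allow the degree to
vary, and are polynomial in $\log(1/\epsilon)$. Our results do not contain
them. That paper also uses Blekherman's observation~\cite{Ble} that, by a
reverse H\"older inequality, the normalized cone has bounded $L^2$-radius for
fixed $d$. This was our reason to look for results that are uniform in $n$.

Potechin and Yang~\cite{PY} studied property testing for the two cones in the
Gaussian norm. They asked in~\cite[Section~3]{PY} whether a polynomial far from
the nonnegative polynomials of its degree must be negative on a constant
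proportion of the inputs. Theorem~\ref{th:removal} gives a positive answer. The
example $1-\epsilon x_1^2$ shows that the proportion can be exponentially small
in $1/\epsilon$. We do not know whether $\exp(-\epsilon^{-C})$ is a valid lower
bound. Potechin and Yang also proved that, for $d\ge2$, one-sided testers for
sums of squares need $n^{\Omega(d)}$ independent random samples. The samples in
Theorem~\ref{th:sections} are correlated. If the degree is allowed to grow,
nonnegative polynomials can be approximated by sums of
squares~\cite{Las06,KMS}. The difficulty here is to preserve the degree.

That polynomials with small contractions are nearly Gaussian goes back to
Nualart and Peccati~\cite{NP}. De and Servedio~\cite{DS} showed how to
decompose a polynomial into such pieces. Related decompositions are due to
Kane~\cite{Kan}, Herry, Malicet, and Poly~\cite{HMP}, Assaad~\cite{Ass}, and
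Jones~\cite{Jon}. Proposition~\ref{pr:regularity} is a version of the
De--Servedio decomposition, which we prove by energy increments in the style
of~\cite{FK}. Its error can be much larger than the reciprocal of the number of
pieces, so it does not by itself control nonnegativity. That is the role of
Proposition~\ref{pr:projection}.

Ghazi, Kamath, and Raghavendra~\cite{GKR} showed that Gaussian restrictions
nearly preserve correlations between low-degree polynomials. For $d=1$ the map
$p\mapsto p_G$ is a matrix sketch used to estimate eigenvalues~\cite{SW}.
Subsampling of semidefinite relaxations of constraint satisfaction problems is
studied in~\cite{BHHS}.

Our proofs also give information on Lasserre's upper bounds~\cite{Las11},
\[
\lambda_t(p)=\min\Big\{\int_{S^{n-1}}pq^2\,\D\sigma:\ \deg q\le t,\ \|q\|=1\Big\},
\qquad t\ge1,
\]
which are approximated in~\cite{GMV} in time polynomial in $N(n,t)$. Each fixed
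level can be estimated from boundedly many evaluations, and the cones
$\{\lambda_t\ge0\}$ converge to $\Pc_{n,2d}$ uniformly in $n$.

\begin{proposition}\label{pr:lasserre}
Let $p$ be a form of degree $2d$.
\begin{enumerate}
\item For $3\le k\le n$ we have
$\E|\lambda_t(p_G)-\lambda_t(p)|\le Ck^{-1/4}\sqrt{\log k}\,\|p\|$, where $C$
depends on $d$ and $t$.
\item Let $0<\epsilon<1/2$. If $\lambda_t(p)\ge0$ for some
$t\ge\exp_3(C/\epsilon^2)$, where $C$ depends only on $d$, then
$\dist(p,\Pc_{n,2d})\le\epsilon\|p\|$.
\end{enumerate}
\end{proposition}

\section{Fine print of Gaussian polynomials}\label{sec:fine}

Our reference is Janson~\cite{Jan}. Let $\He_\alpha$ be the monic Hermite
polynomials, so that $\|\He_\alpha\|_\gamma^2=\alpha!$, and let $\Hc_w$ be the
span of those with $|\alpha|=w$. Every $f\in L^2(\gamma)$ is an orthogonal sum
of components $f_w\in\Hc_w$. If $f$ is locally Lipschitz with square integrable
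gradient, then
\begin{equation}\label{eq:energy}
\E|\nabla f|^2=\sum_w w\|f_w\|_\gamma^2.
\end{equation}
We write $|\cdot|$ for the Euclidean norm of vectors, matrices, and tensors.
For $f\in\Hc_w$ the derivative $\nabla^wf$ is a constant symmetric tensor with
$|\nabla^wf|^2=w!\|f\|_\gamma^2$. For smooth $\varphi$ with polynomially
bounded derivatives,
\begin{equation}\label{eq:parts}
\E[f\varphi]=\frac1{w!}\,\E[\nabla^wf\cdot\nabla^w\varphi].
\end{equation}
A polynomial $f$ of degree at most $j$ satisfies, for $r\ge2$,
\begin{equation}\label{eq:hyper}
\|f\|_{L^r(\gamma)}\le(r-1)^{j/2}\|f\|_\gamma,\qquad
\|f\|_{L^r(\sigma)}\le r^{j/2}\|f\|.
\end{equation}
The second inequality is due to Duoandikoetxea~\cite{Duo}. In particular, the
norm of a product of boundedly many polynomials of bounded degree is at most
$C$ times the product of their norms.

\subsection{Diagrams}

Let $a_i\in\Hc_{w_i}$. The \emph{Wick product} $a_1\diamond\dots\diamond a_r$
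is the component of $a_1\cdots a_r$ in $\Hc_{w_1+\dots+w_r}$. It is
associative. Represent $a_i$ by a vertex with $w_i$ legs which carries the
tensor $A_i=\nabla^{w_i}a_i/w_i!$. A \emph{diagram} is a perfect matching of
all legs in which no vertex is joined to itself. Its \emph{value} is the
contraction of the tensors along its edges. The diagram formula says that
$\E[a_1\cdots a_r]$ is the sum of the values of all diagrams. The inner product
of two Wick products is the sum over those diagrams in which every edge joins a
factor of the first product to a factor of the second.

A \emph{flattening} of a tensor is a matrix obtained by splitting its indices
into two nonempty groups.

\begin{lemma}\label{le:diagram}
The value of a diagram is at most $\prod_i|A_i|$ in absolute value. If a vertex
$i$ has two different neighbors, then the factor $|A_i|$ may be replaced by the
largest operator norm of a flattening of $A_i$.
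\end{lemma}

\begin{proof}
Order the vertices. View each tensor as a linear map from its edges to earlier
vertices to its edges to later vertices. The value is the composition of these
maps, each tensored with an identity, so it is bounded by the product of their
operator norms. For the second claim, place $i$ between two of its neighbors.
\end{proof}

\subsection{Sphere vs.\ Gaussian space}

For a form $p$ put $\tilde p(x)=p(x/\sqrt n)$ and $p^\circ(x)=p(x/|x|)$. The
variable $\rho=|x|^2/n$ is independent of $x/|x|$, and
$\E\rho^j=\prod_{i<j}(1+2i/n)$. If $p$ has degree $2d$, then
$\tilde p=\rho^dp^\circ$, and so
\begin{equation}\label{eq:transfer}
\|p\|\le\|\tilde p\|_\gamma\le(1+C/n)\|p\|,\qquad
\|\tilde p-p^\circ\|_\gamma\le Cn^{-1/2}\|p\|.
\end{equation}
Conversely, let $f$ have degree at most $2d$ and homogeneous parts $f^{[j]}$.
Define the form
\[
f^\flat=\frac1{\E\rho^d}\sum_{j=0}^d\E|x|^{2j}\,f^{[2j]}\omega^{d-j}.
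\]
On the sphere, the sum is the conditional expectation of $f$ given $\pm x/|x|$.
Thus $f\mapsto f^\flat$ is a rational linear map which preserves nonnegativity,
with $\|f^\flat\|\le\|f\|_\gamma$ and $\tilde p^\flat=p$. If $\mathcal N$
denotes the cone of nonnegative polynomials of degree at most $2d$, it follows
that
\begin{equation}\label{eq:dist}
\dist(p,\Pc_{n,2d})\le\min_{g\in\mathcal N}\|\tilde p-g\|_\gamma
\le(1+C/n)\dist(p,\Pc_{n,2d}).
\end{equation}

\section{Preparation}\label{sec:prep}

\subsection{Regular systems}

Let $1\le w\le D$ and $0<\delta\le1$. We call $y\in\Hc_w$
\emph{$\delta$-regular} if $|\langle y,a\diamond b\rangle|\le\delta$ for all
$0<i<w$ and all $a\in\Hc_i$, $b\in\Hc_{w-i}$ of norm at most one. This is a
variant of the eigenregularity of~\cite{DS}. Since
\[
\langle y,a\diamond b\rangle
=\frac{\nabla^wy\cdot(\nabla^ia\otimes\nabla^{w-i}b)}{i!\,(w-i)!},
\]
all flattenings of $\nabla^wy$ then have operator norm $O(\delta)$. Linear
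forms are $\delta$-regular for every $\delta$.

A \emph{$\delta$-regular system} is an orthonormal tuple $y=(y_1,\dots,y_m)$ of
$\delta$-regular polynomials $y_i\in\Hc_{w_i}$. Put
\[
\Lambda=\Big\{\alpha\in\N^m:\sum_iw_i\alpha_i\le D\Big\},
\qquad\text{so that }|\Lambda|\le(m+1)^D.
\]
A polynomial $F(\xi_1,\dots,\xi_m)$ is \emph{admissible} if all its exponents
lie in $\Lambda$. Then $F(y)$ has degree at most $D$. We write $\Pi$ for the
orthogonal projection onto $\{F(y):F\text{ admissible}\}$, and
$y^{\diamond\alpha}$ for Wick monomials, with $y^{\diamond0}=1$.

\begin{lemma}\label{le:moments}
\begin{enumerate}
\item Let $1\le r\le s\le D$. Let $a_1,\dots,a_r,b_1,\dots,b_s$ be elements of
$\Hc_1\cup\dots\cup\Hc_D$ of norm at most one, and let the $a_i$ be
$\delta$-regular. Up to an error $O(\delta)$, the inner product
$\langle a_1\diamond\dots\diamond a_r,b_1\diamond\dots\diamond b_s\rangle$ is
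zero if $r<s$, and is the permanent of $(\langle a_i,b_j\rangle)$ if $r=s$.
\item Let $y$ be a $\delta$-regular system and $\alpha,\beta\in\Lambda$. Then
\[
\langle\He_\alpha(y),\He_\beta(y)\rangle=\alpha!\,1_{\alpha=\beta}+O(\delta),
\qquad\|\He_\alpha(y)-y^{\diamond\alpha}\|_\gamma=O(\sqrt\delta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{le:diagram}, a diagram has value $O(\delta)$ unless each regular
vertex has only one neighbor. In (1) every $b_j$ needs a neighbor. So the
remaining diagrams have $r=s$ and match the $a_i$ bijectively with the $b_j$.
Their values add up to the permanent.

In the same way, $\E y^\alpha$ agrees up to $O(\delta)$ with the corresponding
moment of a standard Gaussian vector when $|\alpha|\le2D$. This gives the first
claim of (2). Since $y^{\diamond\alpha}$ is the top component of
$\He_\alpha(y)$, their squared distance is
$\|\He_\alpha(y)\|_\gamma^2-\|y^{\diamond\alpha}\|_\gamma^2$. Both terms equal
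$\alpha!+O(\delta)$.
\end{proof}

The next lemma assumes no relation between $f$ and $y$.

\begin{lemma}\label{le:stein}
Let $y$ be a $\delta$-regular system, and let $f$ have degree at most $D$ and
$\|f\|_\gamma\le1$. There are polynomials $r_\alpha$ of degree at most $D^2$
with $\|r_\alpha\|_\gamma=O(\sqrt\delta)$ such that
\[
\E[f\psi(y)]=\sum_{\alpha\in\Lambda}
\frac{\langle f,y^{\diamond\alpha}\rangle}{\alpha!}\,\E[\partial^\alpha\psi(y)]
+\sum_{|\alpha|\le D}\E[r_\alpha\,\partial^\alpha\psi(y)]
\]
for all smooth $\psi\colon\R^m\to\R$ with polynomially bounded derivatives.
\end{lemma}

\begin{proof}
We may assume $f\in\Hc_w$. By~\eqref{eq:parts} and the chain rule,
$\E[f\psi(y)]$ is a sum of terms
$\E[h\,\partial_{i_1}\cdots\partial_{i_r}\psi(y)]$, boundedly many for each
derivative of $\psi$, where
\[
h=\frac1{w!}\,\nabla^wf\cdot
(\nabla^{b_1}y_{i_1}\otimes\dots\otimes\nabla^{b_r}y_{i_r}),
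\qquad1\le b_l\le w_{i_l},\quad\sum_lb_l=w.
\]
Suppose $b_l<w_{i_l}$ for some $l$. The diagram formula expands $\E h^2$ into
bounded multiples of diagrams on two copies of $f,y_{i_1},\dots,y_{i_r}$. In
each of them the vertex $y_{i_l}$ is adjacent to a copy of $f$ and to another
$y$-vertex. So $\E h^2=O(\delta)$ by Lemma~\ref{le:diagram}. These terms make
up the $r_\alpha$.

In the other terms $h$ is constant, and they add up to
$\sum c_\alpha\E[\partial^\alpha\psi(y)]$, the sum being over $\alpha$ with
$\sum_iw_i\alpha_i=w$. For such an $\alpha$ take $\psi=\xi^\alpha$. Only the
term with $c_\alpha$ survives, and so
$\alpha!\,c_\alpha=\E[fy^\alpha]=\langle f,y^{\diamond\alpha}\rangle$.
\end{proof}

\subsection{Decomposition into a regular system}

\begin{proposition}\label{pr:regularity}
Fix $D$ and $A$. Let $f$ have degree at most $D$ and $\|f\|_\gamma\le1$, and
let $0<\epsilon<1/2$. There are an integer $K$ with
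$1/\epsilon\le K\le\exp_2(C/\epsilon^2)$ and a $K^{-A}$-regular system of at
most $K$ polynomials such that $\|f-\Pi f\|_\gamma\le\epsilon$. Here $C$
depends on $D$ and $A$.
\end{proposition}

\begin{proof}
We may assume $\E f=0$. An \emph{$r$-atom} is a Wick product of $r$ elements of
$\Hc_1\cup\dots\cup\Hc_D$, each of norm at most one, whose degrees add up to at
most $D$. Let $\mathcal B_r(M)$ be $M$ times the convex hull of the $r$-atoms.
This set is symmetric. Atoms have norm $O(1)$, and merging two factors shows
$\mathcal B_{r+1}(M)\subseteq\mathcal B_r(CM)$.

Put $\eta=\epsilon/(4D+2)$, let $M_0=\lceil C/\eta\rceil$ with $C$ large, and
let $M_{s+1}=M_s^{B_2}$. The integers $B_1\ge4$ and $B_2$ are chosen below. The
first depends on $D$ and $A$, the second on $D$ and $B_1$.

\smallskip
\emph{Step 1: Choosing a scale.}
For each $s$ and $1\le r\le D$, run $M_s^4$ steps of the Frank--Wolfe method
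for $\|f-g\|_\gamma^2$ on $\mathcal B_r(M_s)$, starting at zero. After $j$
steps on a set of diameter $\Delta$, this method has error $O(\Delta^2/j)$,
even if its linear subproblems are solved with additive error $O(\Delta^2/j)$;
see~\cite[Theorem~1]{Jag}. We obtain $g_r^{(s)}$, which is $M_s$ times a convex
combination of at most $M_s^4$ atoms, with
\[
\|f-g_r^{(s)}\|_\gamma^2\le\min_{g\in\mathcal B_r(M_s)}\|f-g\|_\gamma^2+\eta^2/D.
\]
Let $e_s=\sum_r\|f-g_r^{(s)}\|_\gamma^2$. Since $e_0\le D+1$, some
$s\le(D+1)/\eta^2$ satisfies $e_s-e_{s+1}\le\eta^2$. Write $M=M_s$,
$M'=M_{s+1}$, $g_r=g_r^{(s)}$, and $g_{D+1}=0$. Put $K=M^5$, which lies in the
required range.

The $D$ numbers
$\|f-g_r\|_\gamma^2-\min_{g\in\mathcal B_r(M')}\|f-g\|_\gamma^2$ are
nonnegative and have sum at most $2\eta^2$. Comparing $g_r$ with $g_r\pm z/4$
therefore gives
\begin{equation}\label{eq:orth}
|\langle f-g_r,z\rangle|\le4\eta^2+\|z\|_\gamma^2/8
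\qquad\text{for }z\in\mathcal B_r(M'/2).
\end{equation}
Moreover $\|f-g_1\|_\gamma\le\eta$, because $f\in\mathcal B_1(D)$.

\smallskip
\emph{Step 2: Making the factors regular.}
Let $\mathcal A$ be the list of all factors of the atoms in $g_1,\dots,g_D$. It
has at most $K$ members. Put $\theta=M^{-B_1}$. We build a list of $2$-atoms
$\phi_j$, initially empty, and set
\[
R=\Big(I+\sum_j\phi_j\phi_j^*\Big)^{-1},
\qquad\text{where }\phi^*=\langle\phi,\cdot\rangle.
\]
This operator preserves each $\Hc_w$ and satisfies $0\preceq R\preceq I$. If
$Ra$ is not $\theta$-regular for some $a\in\mathcal A$, append a $2$-atom
$\phi$ with $\langle Ra,\phi\rangle\ge\theta/2$. This subtracts
$R\phi\phi^*R/(1+\langle\phi,R\phi\rangle)$ from $R$, and so it lowers
$\sum_{a\in\mathcal A}\langle a,Ra\rangle\in[0,K]$ by at least $c\theta^2$.
After at most $J=CK/\theta^2$ steps all $Ra$ are $\theta$-regular. Furthermore,
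\begin{equation}\label{eq:split}
a-Ra=\sum_j\langle Ra,\phi_j\rangle\phi_j\in\mathcal B_2(CJ),
\end{equation}
and only atoms of the same degree as $a$ contribute to this sum.

\smallskip
\emph{Step 3: Replacing the factors.}
Obtain $u_r$ from $g_r$ by replacing every factor $a$ with $Ra$, and put
$z_r=g_r-g_{r+1}-u_r$. We claim that $\|z_r\|_\gamma\le4\eta$. All factors of
$g_D$ are linear, so $z_D=0$. Let $r<D$. Replacing one factor at a time and
using~\eqref{eq:split} shows $z_r\in\mathcal B_{r+1}(CMJ)$. If $B_2$ is large
enough, then $z_r$ lies in both $\mathcal B_r(M'/2)$ and
$\mathcal B_{r+1}(M'/2)$.

Let $X$ be obtained from $g_r$ by replacing every atom
$a_1\diamond\dots\diamond a_r$ with the symmetrization of
$a_1\otimes\dots\otimes a_r$. By Lemma~\ref{le:moments}(1) we have
$\langle u_r,g_{r+1}\rangle=O(M^2\theta)$ and
\[
\langle u_r,g_r-u_r\rangle
=r!\,\langle R^{\otimes r}X,(I-R^{\otimes r})X\rangle+O(M^2\theta).
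\]
The main term is nonnegative since $0\preceq R^{\otimes r}\preceq I$. Hence
$\langle u_r,z_r\rangle\ge-\eta^2$. With~\eqref{eq:orth} we get
\[
\|z_r\|_\gamma^2=\langle f-g_{r+1},z_r\rangle-\langle f-g_r,z_r\rangle
-\langle u_r,z_r\rangle\le9\eta^2+\|z_r\|_\gamma^2/4,
\]
which proves the claim. Summing over $r$ gives
$\|f-\sum_ru_r\|_\gamma\le(4D+1)\eta$.

\smallskip
\emph{Step 4: Orthonormalization.}
For each $w$ form the matrix with columns $Ra$, $a\in\mathcal A\cap\Hc_w$. Let
$y$ consist of the left singular vectors of these matrices with singular value
at least $\sqrt\theta$. Then
\begin{equation}\label{eq:span}
y_i=\sum_{a\in\mathcal A\cap\Hc_{w_i}}c_{ia}Ra
\qquad\text{with }|c_{ia}|\le\theta^{-1/2},
\end{equation}
so $y$ is a $K\sqrt\theta$-regular system. Each $Ra$ is within $\sqrt\theta$ of
its projection onto the span of the $y_i$. Thus $\sum_ru_r$ is within
$CM\sqrt\theta$ of a sum $\sum_{\alpha\in\Lambda}c_\alpha y^{\diamond\alpha}$
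with $\sum|c_\alpha|\le K^{O(1)}$. By Lemma~\ref{le:moments}(2) it is within
$K^{O(1)}\theta^{1/4}$ of the range of $\Pi$. These exponents depend only on
$D$. We choose $B_1$ so that the last error is at most $1/M\le\eta$ and
$K\sqrt\theta\le K^{-A}$.
\end{proof}

\subsection{Polynomials which are almost nonnegative on a ball}

\begin{lemma}\label{le:newton}
Let $w_1,\dots,w_m\in\{1,\dots,D\}$, let $M\ge1$, and let $L$ be a positive
integer. Let $F$ be admissible, with coefficients whose absolute values have
sum at most $M$. Suppose $F(\xi)\ge-1/L$ for $|\xi|\le L$. Then there is an
admissible $H\ge0$ with coefficients in $L^{-1}\Z$ such that all coefficients
of $F-H$ are $O((m+1)^DML^{-c})$.
\end{lemma}

\begin{proof}
First consider polynomials in $D$ variables $r_1,\dots,r_D$ with exponents in
$\Lambda_0=\{\mu\in\N^D:\sum_ww\mu_w\le D\}$, normed by their largest
coefficient. Among those of norm at most one which are at least $-1/L$ on the
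ball of radius $L$, let $\vartheta(L)$ be the largest distance to the
nonnegative polynomials in this space. The function $\vartheta$ is
semialgebraic in $L$, and it tends to zero by compactness. Hence
$\vartheta(L)\le CL^{-c}$ for some $0<c\le1$; see~\cite[Section~2.6]{BCR}.

Let $\Gamma$ be the set of points of $\Lambda_0$ in the convex hull of
$\Lambda_0\cap(2\N)^D$, and put
$\Omega_0(r)=\sum_{\mu\in\Lambda_0\cap(2\N)^D}r^\mu$. The Newton polytope of a
nonnegative polynomial has even vertices~\cite{Rez}, so nonnegative polynomials
in our space have all exponents in $\Gamma$. By the inequality of arithmetic
and geometric means, $|r^\mu|\le\Omega_0(r)$ for $\mu\in\Gamma$.

Now group the variables of $F$ by weight, $\xi=(\xi^{(1)},\dots,\xi^{(D)})$. We
may assume that no group is empty, by adding variables which we set to zero at
the end. Let $F_\mu$ be the part of $F$ of multidegree $\mu$ in these groups.
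For a tuple $v$ of unit vectors, the polynomial
\[
F(r_1v^{(1)},\dots,r_Dv^{(D)})=\sum_{\mu\in\Lambda_0}F_\mu(v)r^\mu
\]
is within $M\vartheta(L)$ of a nonnegative one. This has two consequences.

If $\mu\notin\Gamma$, then $|F_\mu|\le M\vartheta(L)$ on the unit ball. Every
monomial involves at most $D$ variables, so the coefficients of $F_\mu$ are
$O(M\vartheta(L))$. Furthermore,
\[
\sum_{\mu\in\Gamma}F_\mu+|\Gamma|M\vartheta(L)\,\Omega\ge0,
\qquad\text{where }\Omega(\xi)=\Omega_0(|\xi^{(1)}|,\dots,|\xi^{(D)}|).
\]
Here $\Omega$ is an admissible polynomial with bounded integer coefficients,
and it dominates every monomial with multidegree in $\Gamma$. To obtain $H$,
round the coefficients of the first sum to $L^{-1}\Z$, and compensate by
raising the multiplier of $\Omega$ by $O((m+1)^D/L)$ to a value in $L^{-1}\Z$.
\end{proof}

\subsection{Random restrictions}

For unit vectors $u,v\in\R^k$ and $h\in L^2(\gamma)$, one has
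$\E[h(Gu)h(Gv)]=\sum_w(u\cdot v)^w\|h_w\|_\gamma^2$. The average of
$(u\cdot v)^w$ lies in $[0,1/k]$ for $w\ge1$. Therefore
\begin{equation}\label{eq:variance}
\E\Big(\int_{S^{k-1}}h(Gu)\,\D\sigma(u)-\E h\Big)^2\le\|h\|_\gamma^2/k.
\end{equation}
Taking $h=\tilde p\tilde q$ for forms of degree $2d$, and using $k\le n$, we get
\begin{equation}\label{eq:inner}
\E\big((p_G,q_G)-(p,q)\big)^2\le C\|p\|^2\|q\|^2/k.
\end{equation}

The next lemma lets us go back from $k$ variables to $n$ variables. It turns a
bound on the degree in $u$ into an approximate bound on the degree in $Gu$.

Let $t\ge1$, and let $U$ be an $O(k)$-invariant subspace of
$\bigoplus_{j\le t}(\R^k)^{\otimes j}$. Consider a family of polynomial maps
$q_G\colon S^{k-1}\to U$ of degree at most $t$ which is locally Lipschitz in
$G$. We call it \emph{equivariant} if
\[
q_G(Ou)=O\,q_{GO}(u)\qquad\text{for all }O\in O(k).
\]
In this case the joint law of $Gu$, $|q_G(u)|$, and $|\nabla_Gq_G(u)|$ does not
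depend on $u$.

\begin{lemma}\label{le:degree}
Let $q_G$ be equivariant and $Q(G)=q_G(e_1)$, and suppose
$\E|Q|^2+\E|\nabla Q|^2\le B$. Let $Q'$ be the orthogonal projection of $Q$
onto the functions which are polynomials of degree at most $t$ in the first
column of $G$. Then $\E|Q-Q'|^2\le CB/k$, where $C$ depends only on $t$.
\end{lemma}

\begin{proof}
Let $O(k)$ act on $U$-valued functions by $(O\cdot Q)(G)=O\,Q(GO)$. The Hermite
expansion embeds these functions isometrically into
\[
\bigoplus_{w\ge0}\ \bigoplus_{j\le t}(\R^n)^{\otimes w}\otimes(\R^k)^{\otimes(w+j)},
\]
where $O$ acts in the standard way on each factor $\R^k$. Expand each summand
in the standard basis of its second factor. This gives $Q=\sum_IQ_I\otimes e_I$,
where $I$ runs over words in the letters $1,\dots,k$, each labeled by its
summand. Let $\ell(I)$ count the letters $1$ in $I$. The degree in the first
column of $G$ is the number of letters $1$ among the first $w$. So it suffices
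to bound $\sum_{\ell(I)>t}|Q_I|^2$.

By~\eqref{eq:energy}, $\sum_I\operatorname{length}(I)|Q_I|^2\le tB$. Hence
there is a letter $i\ne1$ such that the words containing $i$ have total mass at
most $b=tB/(k-1)$. Delete these words from $Q$ to obtain $Q^*$.

Let $O_\theta$ be the rotation by $\theta$ in the plane of $e_1$ and $e_i$. By
equivariance, $(O_\theta\cdot Q)(G)=q_G(O_\theta e_1)$ is a trigonometric
polynomial of degree at most $t$ in $\theta$. So the Fourier coefficients of
$\theta\mapsto O_\theta\cdot Q^*$ at frequencies outside $[-t,t]$ have total
squared norm at most $b$. These squared norms are the Fourier coefficients of
\[
\langle O_\theta\cdot Q^*,Q^*\rangle=\sum_{I\not\ni i}|Q_I|^2(\cos\theta)^{\ell(I)}.
\]
The coefficients of $(\cos\theta)^\ell$ are the probabilities of the endpoints
of a simple random walk with $\ell$ steps. If $\ell>t$, the walk ends outside
$[-t,t]$ with probability at least $2^{-t-1}$, because its last $t+1$ steps may
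all lead away from zero. Thus $\sum_{\ell(I)>t}|Q_I|^2\le(2^{t+1}+1)b$.
\end{proof}

\section{Proof of Theorem~\ref{th:removal}}\label{sec:removal}

We show that $\Pi$ nearly preserves nonnegativity, however large $f-\Pi f$ is.

\begin{proposition}\label{pr:projection}
There is an integer $A=A(D)$ with the following property. Let $K\ge2$ be an
integer and $y$ a $K^{-A}$-regular system of $m\le K$ polynomials. Let $f$ have
degree at most $D$, with $\|f\|_\gamma\le1$ and $\E f_-\le\exp(-K^A)$. Then
there is an admissible $H\ge0$, with coefficients in
$K^{-A}\Z\cap[-K^A,K^A]$, such that
\[
\|\Pi f-H(y)\|_\gamma\le1/K.
\]
\end{proposition}

\begin{proof}
Put $L=K^{A_1}$, $\tau=L^{A_2}$, and $\delta=K^{-A}$. The positive integers
$A_1$, $A_2$ are large in terms of $D$, and $A$ is large in terms of them.
Exponents written as $O(1)$ depend only on $D$.

Write $\Pi f=F(y)$ with $F=\sum_{\alpha\in\Lambda}c_\alpha\He_\alpha$, and put
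$e=f-F(y)$. Lemma~\ref{le:moments}(2) gives $\sum c_\alpha^2\le2$, so the
absolute values of the coefficients of $F$ have sum $K^{O(1)}$. Since
$\|e\|_\gamma\le1$ and $e$ is orthogonal to all $\He_\alpha(y)$ with
$\alpha\in\Lambda$, the same lemma gives
\begin{equation}\label{eq:small}
\langle e,y^{\diamond\alpha}\rangle=O(\sqrt\delta)\qquad(\alpha\in\Lambda).
\end{equation}

Fix $z\in\R^m$ with $|z|\le L$. We shall prove $F(z)\ge-1/L$. Let
$\varphi(\xi)=\exp(-\tau|\xi-z|^2/2)$, and let $\nu$ be the probability measure
on $\R^n$ proportional to $\varphi(y)\gamma$. By Jensen's inequality,
$\E\varphi(y)\ge\exp(-\tau(m+|z|^2)/2)\ge\exp(-\tau L^2)$. Hence
\begin{equation}\label{eq:density}
\frac{\D\nu}{\D\gamma}\le\exp(\tau L^2-\tau|y-z|^2/2)\le\exp(\tau^3).
\end{equation}
For a polynomial $h$ of degree $O(1)$, we apply~\eqref{eq:hyper} with
$r=\tau^3$ and get
\begin{equation}\label{eq:tilt}
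\E_\nu|h|\le(\E_\nu|h|^r)^{1/r}\le3\|h\|_{L^r(\gamma)}\le\tau^{O(1)}\|h\|_\gamma.
\end{equation}

Let $\psi$ be $\varphi$ or $(\xi_i-z_i)\varphi$. For $|\alpha|\le D$, the
quotient $\partial^\alpha\psi(y)/\varphi(y)$ is a polynomial of degree $O(1)$
and norm $\tau^{O(1)}$. So, after division by $\E\varphi(y)$, we can bound the
terms in Lemma~\ref{le:stein} by~\eqref{eq:tilt}. For the polynomial $e$ and
$\psi=\varphi$, using~\eqref{eq:small}, this yields
\begin{equation}\label{eq:residual}
|\E_\nu e|\le\tau^{O(1)}\sqrt\delta.
\end{equation}
For the polynomial $y_i$ and $\psi=(\xi_i-z_i)\varphi$, using
Lemma~\ref{le:moments}(1), it yields
\[
\big|\E_\nu[y_i(y_i-z_i)]-1+\tau\,\E_\nu(y_i-z_i)^2\big|\le\tau^{O(1)}\sqrt\delta.
\]
Sum over $i$ and use $y\cdot(y-z)\ge-|z|^2/4$. For large $A$ we obtain
\[
\tau\,\E_\nu|y-z|^2\le m+L^2/4+1\le L^2.
\]
Where $|y-z|\le2L$ we have $|F(y)-F(z)|\le L^{O(1)}|y-z|$. Elsewhere the
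density in~\eqref{eq:density} is at most $\exp(-\tau)$, while
$\|F(y)-F(z)\|_\gamma\le L^{O(1)}$. Therefore
\[
|\E_\nu F(y)-F(z)|\le L^{O(1)}\tau^{-1/2}.
\]
Together with $F(y)=f-e$, \eqref{eq:density}, and~\eqref{eq:residual}, this gives
\[
F(z)\ge-\exp(\tau^3)\,\E f_--\tau^{O(1)}\sqrt\delta-L^{O(1)}\tau^{-1/2}\ge-1/L,
\]
once $A_2$ and then $A$ are large enough.

Now Lemma~\ref{le:newton} provides an admissible $H\ge0$, with coefficients of
the required form, such that $\|F(y)-H(y)\|_\gamma\le K^{O(1)}L^{-c}$. This is
at most $1/K$ for large $A_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:removal}]
Apply Proposition~\ref{pr:regularity} with $A=A(D)$ and accuracy $\epsilon/2$.
Since $\exp(K^A)\le\exp_3(C/\epsilon^2)$, Proposition~\ref{pr:projection}
applies to $f$ and to the resulting system. It gives
$\|f-H(y)\|_\gamma\le\epsilon/2+1/K\le\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{th:scheme}}\label{sec:scheme}

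In this section, \emph{bounded} means bounded by a computable function of
$\epsilon$. Put $D=2d$ and $f=\tilde p=n^{-d}p$. We may assume $p\ne0$ and,
after a rational scaling, $1/2\le\|f\|_\gamma\le1$. By~\eqref{eq:transfer} it
suffices to reach additive error $O(\epsilon)$. By Tarski's theorem, we can
test the nonnegativity of boundedly many polynomials of bounded size in bounded
time.

Suppose first that $n\le1/\epsilon$. Adding $\epsilon\omega^d$ to the closest
nonnegative form and rounding its coefficients shows that a rational grid of
bounded size contains a suitable $q$. We search this grid. From now on let
$n>1/\epsilon$.

\smallskip
\emph{Maximizing over atoms.}
Let $h$ be a rational polynomial of degree at most $D$ and bounded norm, and
let $1/\zeta$ be bounded. We need to maximize $\langle h,\phi\rangle$ over the
$r$-atoms $\phi$, up to additive error $\zeta$. For $r=1$ we normalize the
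components $h_w$. For $r\ge2$ we try all degrees $w_1,\dots,w_r$ of the
factors. If $w$ is their sum, then
\[
\langle h,a_1\diamond\dots\diamond a_r\rangle
=\frac{\nabla^wh_w\cdot(\nabla^{w_1}a_1\otimes\dots\otimes\nabla^{w_r}a_r)}
{w_1!\cdots w_r!}.
\]
The flattening of $\nabla^wh_w$ along the indices of $a_i$ has only boundedly
many singular values above $c\zeta$. In polynomial time we compute a subspace
of bounded dimension on whose orthogonal complement this flattening has norm at
most $2c\zeta$. For small $c$, projecting all factors onto these subspaces
changes the objective by at most $\zeta/2$. It remains to search a net of
bounded size. We round the factors found to dyadic coefficients with
$O(\log(n/\zeta))$ bits, keeping their norms at most one.

\smallskip
\emph{The search.}
With this routine we carry out Steps 1 and 2 in the proof of
Proposition~\ref{pr:regularity}, for $f$ and $A=A(D)$. In Step 2 we call it
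with $\zeta=\theta/2$. It then either finds an atom to append or certifies that
$Ra$ is $\theta$-regular. The number of calls is bounded. Because atoms are
rounded, all bit sizes stay below a bounded multiple of a fixed polynomial in
the input size. We obtain $K$ and the rational polynomials $Ra$.

Let $y$ be the system of Step 4, and let $f^*\in\mathcal N$ be closest to $f$.
We compute neither of them. Since $f^*\ge0$ and $\|f^*\|_\gamma\le1$,
Proposition~\ref{pr:projection} applies to $f^*$. It gives $H\ge0$ with
\[
\|f-H(y)\|_\gamma\le\|f-\Pi f\|_\gamma+\|\Pi(f-f^*)\|_\gamma+1/K
\le\|f-f^*\|_\gamma+2\epsilon.
\]
There are boundedly many possibilities for $m$, the degrees $w_i$, and $H$.
By~\eqref{eq:hyper}, $H(y)$ depends on the coefficients $c_{ia}$
in~\eqref{eq:span} with a bounded Lipschitz constant. So we lose at most
$\epsilon$ by restricting them to a rational grid of bounded size.

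We enumerate all these choices, keep those with $H\ge0$, and select the
resulting polynomial $g$ which is closest to $f$. It is rational, it lies in
$\mathcal N$, and $\|f-g\|_\gamma\le\|f-f^*\|_\gamma+3\epsilon$. We output
$q=g^\flat\in\Pc_{n,2d}$. By~\eqref{eq:dist} and $n>1/\epsilon$,
\[
\|p-q\|\le\|f-g\|_\gamma\le\dist(p,\Pc_{n,2d})+O(\epsilon).
\]
This proves the theorem.\qed

\section{Proofs of Theorem~\ref{th:sections} and
Proposition~\ref{pr:lasserre}}\label{sec:sections}

As observed in~\cite{GMV}, linear optimization over normalized sums of squares
is an eigenvalue problem. We first show that the eigenvalue is stable under
restriction. An eigenvector need not depend continuously on $G$, so we replace
it by a matrix exponential.

\begin{proof}[Proof of Proposition~\ref{pr:lasserre}(1)]
Assume $\|p\|=1$ and put $\lambda=\lambda_t(p)$. By~\eqref{eq:hyper},
$|\lambda|\le C$.

Let $U$ be the space of polynomials of degree at most $t$ on $S^{k-1}$. It is
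the sum of the spaces of spherical harmonics of degrees $j\le t$. Identifying
these, after scaling, with traceless symmetric tensors embeds $U$ as
Lemma~\ref{le:degree} requires. Let $\kappa_u\in U$ represent evaluation at
$u$, and put $T[h]=\int h(u)\kappa_u\kappa_u^*\,\D\sigma(u)$. This operator is
multiplication by $h$ followed by projection onto $U$. Thus
$T[h]^2\preceq T[h^2]$, and by~\eqref{eq:hyper} the operator norm of $T[h]$ is
at most $C\|h\|$. The smallest eigenvalue of $T=T[p_G]$ is $\lambda_t(p_G)$.

\smallskip
\emph{Lower bound.}
Let $\beta=k^{1/4}\sqrt{\log k}$ and
\[
S=\exp(-\beta T/2)/|\exp(-\beta T/2)|,\qquad q_G(u)=S\kappa_u.
\]
This family is equivariant, because $T[p_{GO}]=O^{-1}T[p_G]O$ and
$O\kappa_u=\kappa_{Ou}$. Let $Q$ and $Q'$ be as in Lemma~\ref{le:degree}, and
let $x=Ge_1$. We have $\Tr S^2=1$, so averaging over $u$ gives $\E|Q|^2=1$ and,
for every polynomial $h$ on $\R^n$,
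\begin{equation}\label{eq:trace}
\E[h(x)|Q|^2]=\E\Tr(S^2\,T[h(G\,\cdot)])\le C\|h\|_\gamma.
\end{equation}

Let $\partial$ be the derivative with respect to an entry $G_{ai}$. In an
eigenbasis of $T$, the entries of $\partial\exp(-\beta T/2)$ are those of
$\partial T$ multiplied by divided differences of $\exp(-\beta s/2)$. The
square of the divided difference at $s,s'$ is at most
$\frac{\beta^2}4(\exp(-\beta s)+\exp(-\beta s'))$. Since
$|\partial(V/|V|)|\le|\partial V|/|V|$ for any nonzero matrix function $V$, we
get
\[
|\partial S|^2\le\beta^2\Tr(S^2(\partial T)^2).
\]
Here $\partial T=T[u_i\,\partial_a\tilde p(Gu)]$. Summing over $a$ and $i$, and
using~\eqref{eq:trace}, \eqref{eq:hyper}, and~\eqref{eq:energy}, we find
\[
\E|\nabla Q|^2=\E\sum_{a,i}|\partial S|^2
\le C\beta^2\big\||\nabla\tilde p|^2\big\|_\gamma\le C\beta^2.
\]
So Lemma~\ref{le:degree} gives $\E|Q-Q'|^2\le C\beta^2/k$.

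Fix all columns of $G$ but the first. Then each coordinate of $Q'$ is a
polynomial of degree at most $t$ in $x$. Integrating over each sphere
$|x|=\text{const}$ shows $\E[(p^\circ(x)-\lambda)|Q'|^2]\ge0$, and
\eqref{eq:hyper} shows $|\E[h(x)|Q'|^2]|\le C\|h\|_\gamma$ for all
$h\in L^2(\gamma)$. Put $g=\tilde p(x)-\lambda$. By~\eqref{eq:transfer} we get
$\E[g|Q'|^2]\ge-C/\sqrt n$. Both $\E[g^2|Q|^2]$ and $\E[g^2|Q'|^2]$ are at most
$C$, so the Cauchy--Schwarz inequality yields
\[
\E\Tr(S^2T)-\lambda=\E[g|Q|^2]\ge\E[g|Q'|^2]-C\beta/\sqrt k\ge-C\beta/\sqrt k.
\]
The eigenvalues of $S^2$ form a Gibbs distribution, whose entropy is at most
$\log\dim U$. Hence $\Tr(S^2T)\le\lambda_t(p_G)+\beta^{-1}\log\dim U$. As
$\dim U\le(k+1)^t$, we conclude that
\[
\E\lambda_t(p_G)\ge\lambda-Ck^{-1/4}\sqrt{\log k}.
\]

\smallskip
\emph{Upper bound.}
Since $p$ is even, $\lambda$ is attained by an even or an odd polynomial, and
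hence by a form $b$ of degree $t$ or $t-1$ with $\|b\|=1$.
By~\eqref{eq:variance} and $\E\rho^j=1+O(1/n)$, the random variables
\[
X=\int(p_G-\lambda)b_G^2\,\D\sigma\quad\text{and}\quad X'=1-\|b_G\|^2
\]
have second moments $O(1/k)$. Let $\Delta=\max(\lambda_t(p_G)-\lambda,0)$.
Testing with $b_G$ shows $\Delta\le|X|+\Delta|X'|$. Since
$\Delta\le C(1+\|p_G\|)$ has bounded second moment, $\E\Delta\le C/\sqrt k$.
The claim follows from
$|\lambda_t(p_G)-\lambda|=2\Delta-(\lambda_t(p_G)-\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sections}]
Assume $\|p\|=1$. Let $a$ and $a_G$ be the distances of $p$ and $p_G$ to the
cones in question. Restriction preserves both kinds of cones, so we may assume
$a>0$. Let $s$ be the closest point to $p$ in its cone, and put $f=(s-p)/a$.
Then $\|f\|=1$, $(f,p)=-a$, and $(f,\cdot)$ is nonnegative on the cone.
Moreover,
\begin{equation}\label{eq:upper}
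a_G\le\|s_G-p_G\|=a\|f_G\|.
\end{equation}

(1) The value $\lambda_d(f)$ is attained by a form $b$ of degree $d$ or $d-1$,
and $b^2$ or $\omega b^2$ lies in $\Sigma_{n,2d}$. So $\lambda_d(f)\ge0$. By
Proposition~\ref{pr:lasserre}(1), $Y=\lambda_d(f_G)_-$ satisfies
$\E Y\le Ck^{-1/4}\sqrt{\log k}$. Let $s'\in\Sigma_{k,2d}$ be closest to $p_G$.
Both $\|s'\|$ and $a_G$ are at most $\|p_G\|$, and
\[
a_G\|f_G\|\ge(f_G,s'-p_G)\ge-Y\|p_G\|-(f_G,p_G).
\]
With~\eqref{eq:upper} and $Y\le C\|f_G\|$, this gives
\[
\begin{split}
|a_G-a|\le Y&+C\|f_G\|\,\big|\|p_G\|-1\big|+|(f_G,p_G)+a|\\
&+(1+\|p_G\|)\,\big|\|f_G\|-1\big|.
\end{split}
\]
By~\eqref{eq:inner}, the last three terms have expectation $O(k^{-1/2})$.

(2) Let $q_G\in\Pc_{k,2d}$ be closest to $p_G$. This family is equivariant,
with $U=\R$ and $t=2d$. Projection onto a closed convex cone is $1$-Lipschitz
and fixes zero. Hence $Q=q_G(e_1)\ge0$ satisfies
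\[
\E Q^2+\E|\nabla Q|^2\le\|\tilde p\|_\gamma^2+\E|\nabla\tilde p|^2\le C,
\qquad\E(Q-\tilde p(x))^2=\E a_G^2,
\]
where $x=Ge_1$. With $Q'$ from Lemma~\ref{le:degree}, put $g=\E[Q'\mid x]$.
This is a polynomial of degree at most $2d$ with
\[
\|g\|_\gamma\le C,\qquad\E g_-\le C/\sqrt k,\qquad
\|g-\tilde p\|_\gamma\le(\E a_G^2)^{1/2}+C/\sqrt k.
\]
By Theorem~\ref{th:removal} and the assumption on $k$, the polynomial $g$ is
within $\epsilon/8$ of $\mathcal N$. So~\eqref{eq:dist} gives
$a\le(\E a_G^2)^{1/2}+\epsilon/4$, and hence $\E a_G^2\ge a^2-\epsilon a/2$. On
the other hand, \eqref{eq:upper} and~\eqref{eq:inner} give
$\E\max(a_G^2-a^2,0)\le Ca^2/\sqrt k\le\epsilon a/4$. Therefore
$\E|a_G^2-a^2|\le\epsilon a$. Since $|a_G-a|\le|a_G^2-a^2|/a$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:lasserre}(2)]
Here constants do not depend on $t$. Scale $p$ so that $f=\tilde p$ has
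$\|f\|_\gamma=1$. Integration in polar coordinates shows $\E[fq^2]\ge0$ for all
polynomials $q$ of degree at most $t$. Put
\[
u=f_-,\qquad v=\sum_w(1-t^{-1/2})^wu_w,\qquad q=\sum_{w\le t}v_w.
\]
By~\eqref{eq:energy}, $\|u-v\|_\gamma\le Ct^{-1/4}$. Also
$\|v-q\|_\gamma\le\exp(-\sqrt t)$. The Ornstein--Uhlenbeck operator
$u\mapsto v$ is a contraction of $L^4(\gamma)$, so $\|fu\|_\gamma$ and
$\|fv\|_\gamma$ are at most $C$. By H\"older's inequality and~\eqref{eq:hyper},
\[
\|fq\|_\gamma\le\|f\|_{L^{2t+2}(\gamma)}\|q\|_{L^{2+2/t}(\gamma)}\le Ct^d.
\]
Consequently,
\[
(\E f_-)^3\le-\E[fu^2]\le\E[f(q^2-v^2)]+\E[f(v^2-u^2)]\le Ct^{-1/4}.
\]
Theorem~\ref{th:removal}, \eqref{eq:transfer}, and~\eqref{eq:dist} finish the
proof.
\end{proof}

\end{document}
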